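\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Sp}{\mathbb S}
\newcommand{\En}{\mathcal E}
\newcommand{\D}{\mathcal D}
\renewcommand{\d}{\,\mathrm d}

\title{Sliced MMD with Riesz Kernels up to Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared maximum mean discrepancy (MMD) with Riesz kernel $-\|x-y\|^r$, $r\in(0,2)$, equals the mean of its rescaled one-dimensional slices. We strengthen this identity to a sharp concentration theorem for slices of any dimension $k$. For measures with $n$ support points, the relative variance $\V$ of one slice fulfills $\log(1+\V)=O(\min\{\log n,\log^2n/k\})$, independently of the data dimension $d$, the weights and the positions of the points. A corresponding bound holds for all measures with finite $r$-th moment. We prove a matching lower bound for every unbiased linear slicing. Hence, in high dimensions, the slice dimension needed to preserve the MMD up to relative root mean square error $\epsilon$ is $\Theta(\epsilon^{-2}\log^2n)$. Further, averages of one-dimensional slices, including quasi-Monte Carlo rules, need almost quadratic time for a relative error guarantee. In contrast, our theorem leads to a $(1\pm\epsilon)$-approximation of the MMD in $O(\epsilon^{-2}n(d\log^2n+\log^{10}n))$ operations.
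\end{abstract}

\section{Introduction}

The MMD with Riesz kernel, also called energy distance \citep{SR2013}, is widely used for two-sample testing and as an objective in generative modelling. Its direct evaluation for $n$ points in $\R^d$ takes $O(dn^2)$ operations. The main theorem of \citet[Theorem 1]{HWAH2024} states that the squared MMD is, up to an explicit factor, the expectation of the squared MMD of a random one-dimensional projection. For $r=1$, each such slice can be evaluated by sorting, which made MMD flows feasible for images.

An identity between expectations does not say how close finitely many slices come to the MMD. The difficulty is cancellation: the squared MMD is a signed sum of $n^2$ terms and can be smaller than the mean of $\|x-y\|^r$ by an arbitrarily large factor. Already for two samples of the same distribution, this factor is typically of order $n$. Error bounds for the kernel therefore say little about measures which are close to each other.

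\textbf{Contributions.}
We determine the worst-case \emph{relative} accuracy of slicing.
\begin{itemize}
\item Under the assumptions of \citet[Theorem 1]{HWAH2024}, we bound the relative variance of a $k$-dimensional slice (Theorem~\ref{thm:main}). For measures on $n$ points, a single slice of dimension $O(\epsilon^{-2}\log^2n)$ has relative root mean square error $\epsilon$.
\item We show that this bound is optimal for all $n$ and $k$, among all unbiased linear slicings of high-dimensional spaces (Theorem~\ref{thm:lower}). In particular, the Johnson--Lindenstrauss dimension $\epsilon^{-2}\log n$ does not suffice.
\item We prove that every quadrature rule with nonnegative weights needs $\Omega(n^{(d-1)/(d+5)})$ one-dimensional slices to approximate the squared MMD within a factor two (Theorem~\ref{thm:qmc}).
\item We compute the MMD up to a factor $1\pm\epsilon$ in time nearly linear in the input size $nd$ (Theorem~\ref{thm:alg}). There is no additive error and no assumption on weights, diameter or separation.
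\end{itemize}

\textbf{Related Work.}
For $r=1$, random projections of the energy distance were used for testing by \citet{HH2017}, and optimized directions by \citet{YH2019}. Slicing was extended to other radial kernels in \citep{H2024,RQS2025}. The closest quantitative result is due to \citet[Theorem 1 ii)]{HJQ2025}, who compute the variance of one sliced evaluation of the Riesz kernel and show that the relative variance is bounded independently of $d$. This is the case $n=2$, $k=1$ of our problem. For general measures, it yields an additive error bound. The same paper introduces quasi-Monte Carlo slicing, to which Theorem~\ref{thm:qmc} applies. Preserving all pairwise distances as in \citep{JL1984} also gives only an additive bound for the MMD. \citet{Hu2026} sketches sums of distances with nonnegative weights, where no cancellation occurs, and \citet{CPS2026} construct subquadratic kernel tests with statistical guarantees. We are not aware of an earlier subquadratic algorithm with a worst-case relative error guarantee for the energy distance in high dimensions.

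Our proofs use several known ideas. \citet{KR2011} applied hypercontractivity to show that random subspaces sample small subsets of the sphere well, and Lemma~\ref{lem:sub} is a Gaussian variant of this principle. For the Gaussian kernel and bounded data, \citet{PT2020} obtain a relative plus a small additive error by combining the product structure of the kernel with the tensor sketch of \citet{A2020}. The auxiliary Lemma~\ref{lem:F} follows their approach, using the tensor train projections of \citet{RR2020} and Gaussian gridding as in \citep{DR1993}. We claim no novelty for that lemma.

\textbf{Outline of the Paper.}
Section~\ref{sec:2} contains the concentration theorem and Section~\ref{sec:3} the lower bounds. The algorithm is described in Section~\ref{sec:4}, followed by conclusions in Section~\ref{sec:5}. All proofs can be found in the appendices.

\section{Concentration of Sliced MMD for Riesz Kernels}\label{sec:2}

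We fix $r\in(0,2)$. Unless stated otherwise, the constants $C,c>0$ and those hidden in $O(\cdot)$ depend only on $r$ and may change from line to line. Let $\mathcal P_r(\R^d)$ be the set of probability measures with finite $r$-th moment, and $\mathcal M_r(\R^d)$ the space of finite signed measures $\sigma$ with $\sigma(\R^d)=0$ and $\int\|x\|^r\d|\sigma|<\infty$. The \emph{interaction energy} and the \emph{MMD} $\D$ are defined by
\[
\En(\sigma)\coloneqq-\frac12\iint\|x-y\|^r\d\sigma(x)\d\sigma(y),\qquad \D^2(\mu,\nu)\coloneqq\En(\mu-\nu).
\]
Then $\En^{1/2}$ is an inner product norm on $\mathcal M_r(\R^d)$ and $\En(\delta_x-\delta_y)=\|x-y\|^r$. Moreover, there is $a_r>0$ such that
\begin{equation}\label{eq:fourier}
\En(\tau)=a_r\int_\R|\hat\tau(t)|^2|t|^{-1-r}\d t,\qquad \tau\in\mathcal M_r(\R),
\end{equation}
where $\hat\tau(t)=\int e^{-itx}\d\tau(x)$. We refer to \citep{SR2013} for these facts.

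For $u\in\R^d$, let $P_u(x)\coloneqq\langle u,x\rangle$ and $Z_\sigma(u)\coloneqq\En({P_u}_\#\sigma)$, where $\#$ denotes the push-forward. The function $Z_\sigma$ is nonnegative, even and homogeneous of degree $r$. Set $\gamma_{k,r}\coloneqq\E\|g\|^r$ for $g\sim\mathcal N(0,I_k)$. In this notation, \citet[Theorem 1]{HWAH2024} reads
\begin{equation}\label{eq:slicing}
\En(\sigma)=c_{d,r}\,\E_{\xi\sim\mathcal U_{\Sp^{d-1}}}[Z_\sigma(\xi)],\qquad c_{d,r}=\gamma_{d,r}/\gamma_{1,r}\ge1,
\end{equation}
where $\mathcal U_{\Sp^{d-1}}$ is the uniform distribution on the sphere.

We call a random matrix $A\in\R^{k\times d}$ a \emph{$k$-slicing} if $\E\|Az\|^r=\|z\|^r$ for all $z\in\R^d$. By Fubini's theorem, this is equivalent to
\begin{equation}\label{eq:unbiased}
\E[\D^2(A_\#\mu,A_\#\nu)]=\D^2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal P_r(\R^d).
\end{equation}
For $\mu\ne\nu$, the \emph{relative variance} of $A$ is
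\[
\V_A(\mu,\nu)\coloneqq\E\Big[\Big(\frac{\D^2(A_\#\mu,A_\#\nu)}{\D^2(\mu,\nu)}-1\Big)^2\Big].
\]
Thus, the average of $P$ independent slices has relative mean square error $\V_A/P$.

We consider two examples. The \emph{Gaussian slicing} is $A=\gamma_{k,r}^{-1/r}G$, where $G\in\R^{k\times d}$ has independent standard normal entries. For $k\le d$, the \emph{orthogonal slicing} is $A=(\gamma_{d,r}/\gamma_{k,r})^{1/r}U$, where $U$ is uniformly distributed on the $k\times d$ matrices with orthonormal rows. For the orthogonal slicing with $k=1$, equation \eqref{eq:unbiased} is exactly \eqref{eq:slicing}.

\begin{theorem}[Riesz Slices Concentrate]\label{thm:main}
Let $\mu,\nu\in\mathcal P_r(\R^d)$ with $\mu\neq\nu$, let $n\in\{2,3,\dots,\infty\}$ be the number of support points of $\mu-\nu$, and set
\[
\kappa\coloneqq\min\Big\{n,\ \frac{2\Delta}{\D^2(\mu,\nu)}\Big\},\qquad \Delta\coloneqq\iint\|x-y\|^r\d\mu(x)\d\nu(y).
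\]
Then the Gaussian and the orthogonal slicing fulfill \eqref{eq:unbiased} and
\[
\log\big(1+\V_A(\mu,\nu)\big)\le C\min\Big\{\log\kappa,\ \frac{\log^2\kappa}{k}\Big\}.
\]
In particular, for $\epsilon\in(0,1)$, it holds $\V_A(\mu,\nu)\le\epsilon^2$ whenever $k\ge C\epsilon^{-2}\log^2\kappa$.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. Equation \eqref{eq:unbiased} is a simple consequence of rotation invariance, and the new assertion is the variance bound. For comparison, the kernel estimate of \citet{HJQ2025} and Minkowski's inequality guarantee relative error $\epsilon$ with $O(\epsilon^{-2}(\Delta/\D^2)^2)$ one-dimensional slices. By Theorem~\ref{thm:main}, the ratio $\Delta/\D^2$ can be replaced by its logarithm if the projections are used jointly, as the coordinates of one slice. For discrete measures, it can be replaced by $\log n$, however small the MMD is.

\section{Lower Bounds for Sliced MMD}\label{sec:3}

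Next, we show that no other slicing improves on Theorem~\ref{thm:main}. Equal weights suffice for this. By an \emph{empirical pair of size at most $n$}, we mean two different measures $\mu=\frac1N\sum_{i=1}^N\delta_{x_i}$ and $\nu=\frac1N\sum_{i=1}^N\delta_{y_i}$ with $2N\le n$.

\begin{theorem}[Optimality among All Slicings]\label{thm:lower}
Let $n\ge2$, $k\ge1$ and $d\ge\max\{2k,\log n\}$. For every $k$-slicing $A$ of $\R^d$, there is an empirical pair $\mu,\nu$ of size at most $n$ with
\[
\log\big(1+\V_A(\mu,\nu)\big)\ge c\min\Big\{\log n,\ \frac{\log^2n}{k}\Big\}.
\]
\end{theorem}

For the proof, see Appendix~\ref{app:lower}. Some condition on $d$ is necessary, since the identity is a $d$-slicing with variance zero. For $d$ as in the theorem and large $n$, the optimal worst-case relative variance is therefore
\[
n^{\Theta(1)}\ \text{ for }k\le\log n,\qquad
e^{\Theta(\log^2n/k)}\ \text{ for }\log n\le k\le c\log^2n,\qquad
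\Theta\Big(\frac{\log^2n}{k}\Big)\ \text{ for }k\ge c\log^2n.
\]

A large variance might be due to rare events only, or might be avoided by well-spread directions. The following theorem, proven in Appendix~\ref{app:qmc}, rules out both for one-dimensional slices.

\begin{theorem}[Lower Bound for Quadrature Rules]\label{thm:qmc}
For every $d\ge2$, there is $c'=c'(d,r)>0$ with the following property. Let $\xi_1,\dots,\xi_P\in\Sp^{d-1}$ and $\alpha_1,\dots,\alpha_P\ge0$ with $\sum_p\alpha_p=1$ be deterministic, or random with an arbitrary joint law. If $P\le c'n^{(d-1)/(d+5)}$, then there is an empirical pair $\mu,\nu$ of size at most $n$ such that, with probability at least $3/4$,
\[
c_{d,r}\sum_{p=1}^P\alpha_p\,\D^2({P_{\xi_p}}_\#\mu,{P_{\xi_p}}_\#\nu)\le\frac12\D^2(\mu,\nu).
\]
\end{theorem}

Each slice processes all points. Thus the exponent of $n$ in the cost of such a rule tends to two as $d$ grows.

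\section{Fast Evaluation of MMD with Relative Error}\label{sec:4}

Theorem~\ref{thm:main} reduces the evaluation of the MMD to dimension $k=\lceil\log^2n\rceil$. It remains to estimate the energy of a slice, with bounded relative variance, at a cost per point which is polynomial in $k$. We use the classical representation by Gaussian kernels going back to \citet{S1938}. For $\tau\in\mathcal M_r(\R^k)$, it holds
\begin{equation}\label{eq:mixture}
\En(\tau)=b_r\int_0^\infty Q_s(\tau)s^{r-1}\d s,\qquad Q_s(\tau)\coloneqq\iint e^{-\|x-y\|^2/(2s^2)}\d\tau(x)\d\tau(y),
\end{equation}
where $b_r\coloneqq r2^{r/2-1}/\Gamma(1-\frac r2)$. Indeed, $2b_r\int_0^\infty(1-e^{-\ell^2/(2s^2)})s^{r-1}\d s=\ell^r$ for $\ell\ge0$. A single scale $s$ is handled by the following lemma. Throughout, arithmetic operations on reals, comparisons, rounding, $\exp$, $\log$ and drawing a uniform or normal number have unit cost.

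\begin{lemma}[Products of One-Dimensional Features]\label{lem:F}
For $k\ge1$ and $\eta\in(0,\frac12]$, there is a random function $F\colon\R^k\to\R^k$ such that, for every finitely supported signed measure $\tau$, the quantity $\tilde Q(\tau)\coloneqq\E\|\int F\d\tau\|^2$ fulfills
\[
|\tilde Q(\tau)-Q_1(\tau)|\le\eta\,|\tau|(\R^k)^2,\qquad \E\Big\|\int F\d\tau\Big\|^4\le e^2\tilde Q(\tau)^2.
\]
The values of $F$ at $M$ given points can be sampled in $O(Mk(k^2\log(k/\eta)+\log M))$ operations.
\end{lemma}

\textbf{Selecting the Scales by Sorting.}
The relevant range of scales in \eqref{eq:mixture} can be arbitrarily wide, and Lemma~\ref{lem:F} has an additive error. One sorting step resolves both problems. We sort the points along a random direction and write $\mu-\nu$ as a combination of the dipoles $\delta_{x_i}-\delta_{x_{i+1}}$. By Lemma~\ref{lem:sort} in the appendix, cancellation between these dipoles reduces the energy by at most a factor polynomial in $n$. Consequently, each dipole is needed only at scales within a polynomial factor of its length. This leads to Algorithm~\ref{alg}.

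\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{Input:} $\mu-\nu=\sum_{i=1}^nw_i\delta_{x_i}$ with distinct $x_i\in\R^d$, accuracy $\epsilon$.
\State Set $k=\lceil\log^2n\rceil$, $\Lambda=n^{10/\min\{r,2-r\}}$, $\eta=\Lambda^{-r}n^{-10}$ and $R=\lceil C\epsilon^{-2}\rceil$.
\State Draw $g\sim\mathcal N(0,I_d)$, sort the points by $\langle g,x_i\rangle$ and set $W_i=w_1+\dots+w_i$.
\For{$p=1,\dots,R$}
\State Draw independently a Gaussian $k$-slicing $A$, a uniform $u\in[0,1]$ and $F$ from Lemma~\ref{lem:F}.
\State Set $y_i=Ax_i$, $\ell_i=\|y_{i+1}-y_i\|$ and $s_j=e^{(j+u)/k}$ for $j\in\mathbb Z$.
\State List the nonempty sets $I_j=\{i<n:\ell_i/\Lambda\le s_j\le\Lambda\ell_i\}$ and compute
\[
X_p=\frac{b_r}{k}\sum_js_j^r\Big\|\sum_{i\in I_j}W_i\big(F(y_i/s_j)-F(y_{i+1}/s_j)\big)\Big\|^2.
\]
\EndFor
\State \textbf{Output:} $\frac1R\sum_{p=1}^RX_p$.
\end{algorithmic}
\caption{Squared MMD up to relative error.}\label{alg}
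\end{algorithm}

\begin{theorem}[Relative Error in Nearly Linear Time]\label{thm:alg}
Let $\mu,\nu$ be probability measures supported on $n\geq2$ points of $\R^d$ in total, and let $\epsilon\in(0,1)$. Using $O(\epsilon^{-2}n(d\log^2n+\log^{10}n))$ operations, we can compute a random number $X$ such that
\[
|X-\D^2(\mu,\nu)|\le\epsilon\,\D^2(\mu,\nu)
\]
with probability at least $4/5$.
\end{theorem}

Lemma~\ref{lem:F} and Theorem~\ref{thm:alg} are proven in Appendix~\ref{app:alg}. As usual, the median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$. Note that the algorithm projects the data onto only $O(\epsilon^{-2}\log^2n)$ directions. This does not contradict Theorem~\ref{thm:qmc}, because $F$ multiplies functions of different projections instead of averaging one-dimensional energies.

\section{Conclusions}\label{sec:5}

\textbf{Discussion.}
We extended the slicing identity for Riesz kernels by an optimal bound on the relative variance. For a worst-case relative error guarantee, averaging one-dimensional slices is almost as expensive as direct summation. Slices of dimension $\log^2n$ have bounded relative variance and can be estimated in nearly linear time.

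\textbf{Limitations.}
Our results concern the value of the MMD and not its gradient. The logarithmic factors in Theorem~\ref{thm:alg} are large, we did not analyze rounding errors, and we do not claim a speed-up for current sample sizes. The lower bounds are worst-case statements about projections chosen independently of the data, so they are compatible with the good practical performance of slicing.

\textbf{Outlook.}
Natural next steps are sharp tail bounds in Theorem~\ref{thm:main}, a smaller logarithmic overhead in Algorithm~\ref{alg}, and relative error guarantees for the gradients used in MMD flows.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. For functions on $\R^d$, it refers to the standard Gaussian measure. The proof rests on two lemmas. The first one limits the cancellation in the energy of a discrete measure.

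\begin{lemma}[Sorted Dipole Decomposition]\label{lem:sort}
Let $\sigma=\sum_{i=1}^nw_i\delta_{x_i}\in\mathcal M_r(\R^d)\setminus\{0\}$ with distinct $x_i$. Draw $g\sim\mathcal N(0,I_d)$, relabel the points such that $\langle g,x_1\rangle<\dots<\langle g,x_n\rangle$, and set $W_i\coloneqq w_1+\dots+w_i$. Then $\sigma=\sum_{i<n}W_i(\delta_{x_i}-\delta_{x_{i+1}})$, and with probability at least $9/10$ it holds
\begin{equation}\label{eq:good}
\sum_{i<n}|W_i|\,\|x_{i+1}-x_i\|^{r/2}\le Cn^3\En(\sigma)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Ties have probability zero, and the decomposition follows from $W_n=0$. Let $t_i\coloneqq\langle g,x_i\rangle$ and $\tau\coloneqq{P_g}_\#\sigma$. The function $H(x)\coloneqq\tau((-\infty,x])$ has compact support, equals $W_i$ on $[t_i,t_{i+1})$ and fulfills $|\hat H(t)|=|\hat\tau(t)|/|t|$. Fix $i$, and let $h\coloneqq t_{i+1}-t_i$ and $\phi\coloneqq h^{-1}1_{[t_i,t_{i+1})}$. Then $W_i=\int H\phi\d x$ and $|\hat\phi(t)|\le\min\{1,2/|ht|\}$. By Parseval's identity, the Cauchy--Schwarz inequality and \eqref{eq:fourier}, we get
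\begin{equation}\label{eq:gap}
W_i^2\le\frac1{4\pi^2}\int_\R\frac{|\hat\tau(t)|^2}{|t|^{1+r}}\d t\int_\R\min\Big\{1,\frac4{h^2t^2}\Big\}|t|^{r-1}\d t=C\,\frac{Z_\sigma(g)}{(t_{i+1}-t_i)^r}.
\end{equation}
Here the second integral is finite since $0<r<2$.

We have $\E Z_\sigma(g)=\gamma_{1,r}\En(\sigma)$, so $Z_\sigma(g)\le20\gamma_{1,r}\En(\sigma)$ with probability at least $19/20$. Further, $\mathbb P[|\langle g,z\rangle|<t\|z\|]\le t$ for $z\ne0$ and $t>0$. By a union bound, with probability at least $19/20$, all pairs of points fulfill $|\langle g,x_i-x_j\rangle|\ge\|x_i-x_j\|/(10n^2)$. On the intersection of both events, \eqref{eq:gap} gives $|W_i|\|x_{i+1}-x_i\|^{r/2}\le Cn^r\En(\sigma)^{1/2}$ for all $i$. Summing over $i$ yields \eqref{eq:good}.
\end{proof}

For the second lemma, recall that each $f\in L^2(\mathcal N(0,I_d))$ has an orthogonal Hermite expansion $f=\sum_{j\geq0}f_j$, where $f_j$ has degree $j$. If $g,g'$ are jointly Gaussian standard normal vectors with $\E[g'g^\top]=\rho I_d$, then $\E[f(g)f(g')]=\sum_j\rho^j\|f_j\|_{L^2}^2$. The hypercontractivity theorem of \citet{N1973} gives
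\begin{equation}\label{eq:nelson}
\sum_{j\ge0}\rho^j\|f_j\|_{L^2}^2\le\|f\|_{L^{1+\rho}}^2,\qquad\rho\in[0,1].
\end{equation}

\begin{lemma}[Averages over Random Subspaces]\label{lem:sub}
Let $f\colon\R^d\to[0,\infty)$ be even with $\|f\|_{L^1}=1$ and $\|f\|_{L^2}^2\le e^L$ for some $L\ge1$. Let $G\in\R^{k\times d}$ be standard Gaussian and $Y\coloneqq\E_{\theta\sim\mathcal U_{\Sp^{k-1}}}[f(G^\top\theta)]$. Then $\log\E Y^2\le\min\{L,8L^2/k\}$.
\end{lemma}

\begin{proof}
For unit vectors $\theta,\theta'$, the standard normal vectors $G^\top\theta$ and $G^\top\theta'$ have cross-covariance $\langle\theta,\theta'\rangle I_d$. Since $f$ is even, $f_j=0$ for odd $j$. Hence, for independent uniform $\theta,\theta'$,
\[
\E Y^2=\E\,\psi(\langle\theta,\theta'\rangle),\qquad\psi(\rho)\coloneqq1+\sum_{j\ge1}\rho^{2j}\|f_{2j}\|_{L^2}^2.
\]
The first bound follows from $\psi\le\psi(1)\le e^L$.

For $\rho\in[0,1]$, H\"older's inequality and $\|f\|_{L^1}=1$ give $\|f\|_{L^{1+\rho}}\le\|f\|_{L^2}^{2\rho/(1+\rho)}$. By \eqref{eq:nelson}, we obtain $\psi(\rho)\le e^{2L|\rho|}$ on $[-1,1]$. We claim that
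\begin{equation}\label{eq:cosh}
\psi(\rho)-1\le4(\cosh x-1),\qquad x\coloneqq2L|\rho|.
\end{equation}
For $x\ge1$, this follows from $4(\cosh x-1)=2(1-e^{-x})(e^x-1)\ge e^x-1$. For $x\le1$, we use that $\psi-1$ is a power series in $\rho^2$ with nonnegative coefficients and no constant term. Therefore
\[
\psi(\rho)-1\le x^2\big(\psi(\tfrac1{2L})-1\big)\le(e-1)x^2\le4(\cosh x-1).
\]
Finally, we have
\[
\E\langle\theta,\theta'\rangle^{2j}=\frac{(2j-1)!!}{k(k+2)\cdots(k+2j-2)}\le\frac{(2j-1)!!}{k^j},
\]
so that $\E\cosh(2L\langle\theta,\theta'\rangle)\le e^{2L^2/k}$. With \eqref{eq:cosh} and Bernoulli's inequality, we arrive at $\E Y^2\le1+4(e^{2L^2/k}-1)\le e^{8L^2/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1. Let $A$ be the Gaussian slicing. Then \eqref{eq:unbiased} follows from $Gz\sim\mathcal N(0,\|z\|^2I_k)$. Set $\sigma\coloneqq\mu-\nu$ and $f\coloneqq Z_\sigma/(\gamma_{1,r}\En(\sigma))$. This function is even and nonnegative with $\|f\|_{L^1}=1$. Applying \eqref{eq:slicing} in $\R^k$ to $G_\#\sigma$, we find
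\[
\frac{\En(A_\#\sigma)}{\En(\sigma)}=\frac{c_{k,r}}{\gamma_{k,r}\En(\sigma)}\E_\theta[Z_\sigma(G^\top\theta)]=\E_\theta[f(G^\top\theta)].
\]

2. We bound $\|f\|_{L^2}$ in two ways. Dropping the two nonpositive self-interaction terms in the energy gives $\En(\sigma)\le\Delta$, so that $\kappa\ge2$, and also $Z_\sigma(u)\le\iint|\langle u,x-y\rangle|^r\d\mu(x)\d\nu(y)$. By Minkowski's inequality, $\|Z_\sigma\|_{L^2}\le C\Delta$.

If $n<\infty$, we fix one ordering of the support which fulfills \eqref{eq:good}. The triangle inequality for $\En^{1/2}$ yields
\[
Z_\sigma(u)^{1/2}\le\sum_{i<n}|W_i|\,|\langle u,x_{i+1}-x_i\rangle|^{r/2}\qquad\text{for all }u\in\R^d.
\]
Taking $L^4$ norms gives $\|Z_\sigma\|_{L^2}^{1/2}\le Cn^3\En(\sigma)^{1/2}$. Together, the two bounds show $\|f\|_{L^2}\le C\kappa^6$. Now Lemma~\ref{lem:sub} with $L=C\log\kappa$ proves the variance bound, since $1+\V_A=\E Y^2$.

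3. For $k\le d$, consider the polar decomposition $G=BU$ with $B=(GG^\top)^{1/2}$. The law of $G$ is invariant under orthogonal transformations from the right, so $U$ is uniformly distributed and independent of $B$. From $\|By\|=\|G^\top y\|$, we get $\E\|By\|^r=\gamma_{d,r}\|y\|^r$ and hence $\E[\En(G_\#\sigma)\mid U]=\gamma_{d,r}\En(U_\#\sigma)$. Thus the energy of the orthogonal slice is a conditional expectation of the energy of the Gaussian slice. It has the same mean and no larger variance.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct an empirical pair whose energy comes mostly from directions near $\pm e_1$. For $\xi\sim\mathcal U_{\Sp^{q-1}}$, let
\begin{equation}\label{eq:beta}
\beta_{q,m}\coloneqq\E\xi_1^{2m}=\frac{\Gamma(\frac q2)\Gamma(m+\frac12)}{\sqrt\pi\,\Gamma(m+\frac q2)}=\prod_{j=0}^{m-1}\frac{2j+1}{2j+q}\ge\prod_{j=0}^{m-1}\frac{j+1}{j+q}\ge2^{-m-q}.
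\end{equation}

\begin{lemma}[Energy in a Small Cap]\label{lem:cap}
Let $q\ge2$, $m\ge2q$ and $N\coloneqq\lceil2m^3/(a_r\beta_{q,m})\rceil$. There is an empirical pair $\mu,\nu$ in $\R^q$ of size at most $2N$ such that $\sigma=\mu-\nu$ fulfills
\[
\E[(1-\xi_1^2)Z_\sigma(\xi)]\le\frac{8q}m\,\E[Z_\sigma(\xi)],\qquad\xi\sim\mathcal U_{\Sp^{q-1}}.
\]
\end{lemma}

\begin{proof}
Define the seminorm $[\tau]\coloneqq(c_{q,r}\E[(1-\xi_1^2)Z_\tau(\xi)])^{1/2}$ on $\mathcal M_r(\R^q)$. By \eqref{eq:slicing}, it holds $[\tau]^2\le\En(\tau)$. Let $h_m$ be the Hermite polynomial of degree $m$, normalized by $\|h_m\|_{L^2}=1$, and let $\sigma_0$ have density $h_m(x_1)$ with respect to $\mathcal N(0,I_q)$. Then $\sigma_0\in\mathcal M_r(\R^q)$ and $|\hat\sigma_0(\omega)|^2=\omega_1^{2m}e^{-\|\omega\|^2}/m!$. Hence \eqref{eq:fourier} gives
\[
Z_{\sigma_0}(\xi)=a_r\frac{\Gamma(m-\frac r2)}{m!}\,\xi_1^{2m}.
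\]
Set $\vartheta\coloneqq q/(2m)\le\frac14$. Using $\Gamma(m-\frac r2)\ge\Gamma(m-1)$ for $m\ge4$ and \eqref{eq:beta}, we obtain
\[
\En(\sigma_0)\ge\frac{a_r\beta_{q,m}}{m^2},\qquad\frac{[\sigma_0]^2}{\En(\sigma_0)}=1-\frac{\beta_{q,m+1}}{\beta_{q,m}}=\frac{q-1}{2m+q}\le\vartheta.
\]

We discretize $\sigma_0$ by Maurey's sampling argument. Write its Jordan decomposition as $\sigma_0=s(\mu_0-\nu_0)$ with probability measures $\mu_0,\nu_0$ and $s=\frac12\|h_m\|_{L^1}\le\frac12$. Let $\mu$ and $\nu$ be the empirical measures of $N$ independent samples from $\mu_0$ and $\nu_0$, respectively. Then $\sigma_1\coloneqq s(\mu-\nu)$ has mean $\sigma_0$ and is a sum of $2N$ independent terms $\pm\frac sN(\delta_x-\delta_0)$. With respect to the inner product norm $\En^{1/2}$, their variances add up and are bounded by their second moments. With $g\sim\mathcal N(0,I_q)$ and the Cauchy--Schwarz inequality, this gives
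\[
\E\,\En(\sigma_1-\sigma_0)\le\frac{s^2}N\int\|x\|^r\d(\mu_0+\nu_0)=\frac sN\E\big[|h_m(g_1)|\,\|g\|^r\big]\le\frac{(\E\|g\|^4)^{r/4}}{2N}\le\frac qN\le\vartheta\En(\sigma_0).
\]
Fix a realization with $\En(\sigma_1-\sigma_0)\le\vartheta\En(\sigma_0)$. By the triangle inequality, $[\sigma_1]^2\le4\vartheta\En(\sigma_0)$ and $\En(\sigma_1)\ge\frac14\En(\sigma_0)>0$. Thus $[\sigma_1]^2\le16\vartheta\En(\sigma_1)$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
1. We start by choosing the measures. Let $q\coloneqq\lfloor c_1\log n\rfloor$ with a small constant $c_1=c_1(r)\le1$. If $q\ge3$, we take $\sigma=\mu-\nu$ from Lemma~\ref{lem:cap} with $m=64q$ and set $\delta\coloneqq q/4$. By \eqref{eq:beta}, we have $2N\le e^{Cq}\le n$ for $c_1$ small enough. If $q<3$, then $\log n<3/c_1$. In this case, we redefine $q\coloneqq1$, take the Dirac measures at $0$ and $1$ as $\mu,\nu$, and set $\delta\coloneqq r/4$. In both cases, $\delta\ge c\log n$ and $q\le d$. The ratio
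\[
\chi\coloneqq\E[\xi_1^2Z_\sigma(\xi)]/\E[Z_\sigma(\xi)],\qquad\xi\sim\mathcal U_{\Sp^{q-1}},
\]
is at least $7/8$ in the first case and equals $1$ in the second.

We regard $\sigma$ as a measure on $\R^q\times\{0\}\subset\R^d$, so that $Z_\sigma$ depends only on the first $q$ coordinates. For a standard normal vector $g$, we compute $\E[g_1^2Z_\sigma(g)]/\E[Z_\sigma(g)]$ in polar coordinates, once in $\R^d$ and once in $\R^q$. Since $\gamma_{d,r+2}/\gamma_{d,r}=d+r$, this shows
\begin{equation}\label{eq:ratio}
\frac{\E[u_1^2Z_\sigma(u)]}{\E[Z_\sigma(u)]}=\frac{q+r}{d+r}\,\chi,\qquad u\sim\mathcal U_{\Sp^{d-1}}.
\end{equation}

2. Fix a deterministic matrix $A\in\R^{k\times d}\setminus\{0\}$, and let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace containing its rows. For a Haar distributed orthogonal matrix $O\in\R^{d\times d}$, define
\[
Y\coloneqq\En((AO)_\#\sigma)/\En(\sigma),\qquad T\coloneqq d\,\|\Pi Oe_1\|^2.
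\]
We show that $Y$ and $T$ are correlated. Let $v$ be a unit vector in the range of $\Pi$. Then $u\coloneqq O^\top v$ is uniform on $\Sp^{d-1}$ and $\langle v,Oe_1\rangle=u_1$. Multiplying $O$ from the left by an orthogonal matrix which fixes $v$ changes neither $u$ nor the law of $O$. Hence, given $u$, the component of $Oe_1$ in $v^\perp$ has length $(1-u_1^2)^{1/2}$ and uniform direction, so that
\[
\E[T\mid u]=d\Big(u_1^2+(1-u_1^2)\frac{k-1}{d-1}\Big)=k+(du_1^2-1)\frac{d-k}{d-1}.
\]
By \eqref{eq:ratio}, it follows that
\[
\frac{\E_O[T\,Z_\sigma(O^\top v)]}{\E_O[Z_\sigma(O^\top v)]}-k=\Big(\frac{d(q+r)}{d+r}\chi-1\Big)\frac{d-k}{d-1}\ge\delta.
\]
Indeed, since $d\ge q$ and $d\ge2k$, the middle expression is at least $\frac12(\frac78q-1)\ge q/4$ for $q\ge3$. For $q=1$, it equals $r(d-k)/(d+r)\ge r/4$. By homogeneity, $\E_O[TZ_\sigma(O^\top v)]\ge(k+\delta)\E_O[Z_\sigma(O^\top v)]$ holds for every $v$ in the range of $\Pi$. By \eqref{eq:slicing}, $Y$ is a positive multiple of $\E_\theta[Z_\sigma(O^\top A^\top\theta)]$. Averaging over $v=A^\top\theta$ therefore gives
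\begin{equation}\label{eq:corr}
\E_O[YT]\ge(k+\delta)\,\E_OY.
\end{equation}

3. Let $S$ be an independent $\chi^2$ variable with $d$ degrees of freedom. Then $ST/d$ is a $\chi^2$ variable with $k$ degrees of freedom, and its conditional mean given $T$ is $T$. For $0<\lambda\le\frac18$, Jensen's inequality yields
\[
\E e^{2\lambda T}\le(1-4\lambda)^{-k/2}\le e^{2\lambda k+8\lambda^2k}.
\]
We now use \eqref{eq:corr}, Jensen's inequality for the probability density $Y/\E_OY$, and the Cauchy--Schwarz inequality to get
\[
e^{\lambda(k+\delta)}\,\E_OY\le\E_O[Ye^{\lambda T}]\le(\E_OY^2)^{1/2}e^{\lambda k+4\lambda^2k}.
\]
For $\lambda\coloneqq\frac18\min\{1,\delta/k\}$, this implies
\[
\E_OY^2\ge e^{2\lambda\delta-8\lambda^2k}(\E_OY)^2\ge e^{\lambda\delta}(\E_OY)^2.
\]
The last estimate is trivially true for $A=0$ as well.

4. Finally, let $A$ be a $k$-slicing independent of $O$. Then $\E_A\E_OY=1$, and Jensen's inequality gives $\E_O\E_AY^2\ge e^{\lambda\delta}$. Hence there is a fixed $O$ with
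\[
\log\big(1+\V_A(O_\#\mu,O_\#\nu)\big)\ge\lambda\delta=\tfrac18\min\{\delta,\delta^2/k\}.
\]
Since $\delta\ge c\log n$, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:qmc}}\label{app:qmc}

In this proof, constants may also depend on $d$. The double cap $\mathcal C\coloneqq\{\xi\in\Sp^{d-1}:1-\xi_1^2\le128d/m\}$ has uniform measure at most $Cm^{-(d-1)/2}$. Thus we can choose an integer $m$ with $2d\le m\le CP^{2/(d-1)}$ for which this measure is at most $1/(8P)$. Take $\sigma=\mu-\nu$ from Lemma~\ref{lem:cap} with $q=d$. By \eqref{eq:beta} and Stirling's formula, $\beta_{d,m}\ge cm^{-(d-1)/2}$. Hence
\[
2N\le Cm^{(d+5)/2}\le CP^{(d+5)/(d-1)}\le n
\]
if $c'$ is small enough. Moreover, Lemma~\ref{lem:cap} and \eqref{eq:slicing} imply
\[
c_{d,r}\E[Z_\sigma(\xi)1_{\xi\notin\mathcal C}]\le\frac m{128d}\cdot\frac{8d}m\,\En(\sigma)=\frac{\En(\sigma)}{16}.
\]
Let $O$ be a Haar distributed orthogonal matrix, independent of the quadrature rule. Given the rule, each $O^\top\xi_p$ is uniformly distributed. So, with probability at least $7/8$, none of these vectors lies in $\mathcal C$. By Markov's inequality, with probability at least $7/8$,
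\[
c_{d,r}\sum_{p=1}^P\alpha_pZ_\sigma(O^\top\xi_p)1_{O^\top\xi_p\notin\mathcal C}\le\frac12\En(\sigma).
\]
Both events occur together with probability at least $3/4$. By Fubini's theorem, this remains true for some fixed $O$. Since $Z_{O_\#\sigma}(\xi)=Z_\sigma(O^\top\xi)$ and $\En(O_\#\sigma)=\En(\sigma)$, the pair $O_\#\mu,O_\#\nu$ has the asserted property.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
1. For $J\ge1$ and $a\in\mathbb Z$, define
\[
\varphi_a(t)\coloneqq(2/\pi)^{1/4}J^{-1/2}e^{-(t-a/J)^2}\,1_{|t-a/J|\le J}.
\]
The vector $\varphi(t)\coloneqq(\varphi_a(t))_{a\in\mathbb Z}$ has at most $2J^2+1$ nonzero entries. Without the indicator functions, $\langle\varphi(t),\varphi(t')\rangle$ would equal, by Poisson summation,
\[
e^{-(t-t')^2/2}\sum_{b\in\mathbb Z}e^{-\pi^2b^2J^2/2}\cos(\pi bJ(t+t')).
\]
Each term removed by the indicators is at most $J^{-1}e^{-J^2}(e^{-(t-a/J)^2}+e^{-(t'-a/J)^2})$, and we have $J^{-1}\sum_ae^{-(t-a/J)^2}\le1+\sqrt\pi$. Hence
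\[
|\langle\varphi(t),\varphi(t')\rangle-e^{-(t-t')^2/2}|\le C_0e^{-J^2}
\]
with an absolute constant $C_0\ge1$. Choose $J^2\coloneqq\log(2C_0k/\eta)$. Then, for all $z,z'\in\R^k$,
\begin{equation}\label{eq:prod}
\Big|\prod_{l=1}^k\langle\varphi(z_l),\varphi(z_l')\rangle-e^{-\|z-z'\|^2/2}\Big|\le\Big(1+\frac\eta{2k}\Big)^k-1\le\eta.
\end{equation}

2. With independent standard Gaussian matrices $G_{l,a}\in\R^{k\times k}$, we set
\[
F(z)\coloneqq B_k(z_k)\cdots B_1(z_1)e_1,\qquad B_l(t)\coloneqq k^{-1/2}\sum_a\varphi_a(t)G_{l,a}.
\]
For finitely supported $\tau$, only finitely many indices $a$ occur. Consider the tensors
\[
v_l\coloneqq\int\big(B_l(z_l)\cdots B_1(z_1)e_1\big)\otimes\varphi(z_{l+1})\otimes\dots\otimes\varphi(z_k)\d\tau(z),\qquad l=0,\dots,k.
\]
Reshape $v_{l-1}$ into a matrix $V$ whose rows are indexed by the first two tensor factors. Then $v_l=k^{-1/2}G_lV$, where the standard Gaussian matrix $G_l$ consists of the blocks $G_{l,a}$, has $k$ rows and is independent of $V$. Given $V$, the variable $\|v_l\|^2$ has mean $\|V\|_F^2$ and variance $\frac2k\|VV^\top\|_F^2\le\frac2k\|V\|_F^4$. By induction,
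\[
\E\|v_k\|^2=\|v_0\|^2,\qquad\E\|v_k\|^4\le(1+2/k)^k\|v_0\|^4\le e^2\|v_0\|^4.
\]
Since $v_k=\int F\d\tau$ and $\|v_0\|^2=\iint\prod_l\langle\varphi(z_l),\varphi(z_l')\rangle\d\tau(z)\d\tau(z')$, both estimates of the lemma follow from this and \eqref{eq:prod}.

3. To sample $F$ at $M$ points, we proceed for $l=1,\dots,k$ as follows. We sort the points by their $l$-th coordinate, draw the $O(MJ^2)$ matrices $G_{l,a}$ which are needed, and update the current vector of each point by $O(J^2)$ matrix-vector products. This takes $O(M\log M+MJ^2k^2)$ operations for each $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Coinciding points are merged during the sorting step. If $\sigma\coloneqq\mu-\nu=0$, we return zero. If $\epsilon<1/n$, or if $n$ is below a constant $n_0(r)$, direct summation meets the claimed cost. Otherwise, we run Algorithm~\ref{alg}. We condition on the event \eqref{eq:good}, which has probability at least $9/10$, and write $\D\coloneqq\D(\mu,\nu)$.

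Consider one pass through the loop. Let
\[
\tau_i\coloneqq\delta_{y_i}-\delta_{y_{i+1}},\qquad\tau\coloneqq A_\#\sigma=\sum_{i<n}W_i\tau_i,\qquad\tau^{(j)}\coloneqq\sum_{i\in I_j}W_i\tau_i.
\]
We compare the quantities
\[
T_0\coloneqq\frac{b_r}k\sum_{j\in\mathbb Z}s_j^rQ_{s_j}(\tau),\qquad
T_1\coloneqq\frac{b_r}k\sum_{j\in\mathbb Z}s_j^rQ_{s_j}(\tau^{(j)}),\qquad
T_2\coloneqq\E[X_p\mid A,u].
\]

1. \emph{Discretization of the scales.} By \eqref{eq:mixture}, it holds $\E[T_0\mid A]=\En(\tau)$. The formula
\[
Q_s(\tau)=s^k(2\pi)^{-k/2}\int_{\R^k}|\hat\tau(\omega)|^2e^{-s^2\|\omega\|^2/2}\d\omega
\]
shows that $s^{-k}Q_s(\tau)$ is nonincreasing in $s$. For $s\in[s_{j-1},s_j]$, we therefore have $s_j^rQ_{s_j}(\tau)\le e^{(k+r)/k}s^rQ_s(\tau)$. Integrating against $\mathrm ds/s$ and summing over $j$ gives $T_0\le e^3\En(\tau)$. Since $k\ge\log^2n$, Theorem~\ref{thm:main} implies
\begin{equation}\label{eq:T0}
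\|T_0^{1/2}\|_{L^2}=\D,\qquad\|T_0^{1/2}\|_{L^4}\le C\D.
\end{equation}

2. \emph{Truncation.} Set $\Sigma\coloneqq\sum_{i<n}|W_i|\ell_i^{r/2}$. Theorem~\ref{thm:main} for two Dirac measures gives $\E\ell_i^{2r}\le C\|x_{i+1}-x_i\|^{2r}$. By \eqref{eq:good}, it follows that $\|\Sigma\|_{L^4}\le Cn^3\D$. For $\beta,s>0$, summing a geometric series and using $k(1-e^{-\beta/k})\ge1-e^{-\beta}$ yields
\begin{equation}\label{eq:geo}
\frac1k\sum_{j:\,s_j\le s}s_j^\beta\le\frac{s^\beta}{1-e^{-\beta}},\qquad\frac1k\sum_{j:\,s_j\ge s}s_j^{-\beta}\le\frac{s^{-\beta}}{1-e^{-\beta}}.
\end{equation}
Since $Q_s(\tau_i)\le\min\{2,\ell_i^2/s^2\}$, we obtain for each $i$ that
\[
\frac1k\sum_{j:\,i\notin I_j}s_j^rQ_{s_j}(\tau_i)\le C\ell_i^r(\Lambda^{-r}+\Lambda^{r-2})\le Cn^{-10}\ell_i^r.
\]
The map $(\zeta_j)_j\mapsto(\frac{b_r}k\sum_js_j^rQ_{s_j}(\zeta_j))^{1/2}$ is a seminorm on sequences of signed measures. Its triangle inequality gives $|T_0^{1/2}-T_1^{1/2}|\le Cn^{-5}\Sigma$.

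Next, we apply Lemma~\ref{lem:F} to the image of $\tau^{(j)}$ under $y\mapsto y/s_j$. With Minkowski's inequality and \eqref{eq:geo}, we get
\[
|T_2-T_1|\le\frac{C\eta}k\sum_js_j^r\Big(\sum_{i\in I_j}|W_i|\Big)^2\le C\eta\bigg(\sum_{i<n}|W_i|\Big(\frac1k\sum_{j:\,s_j\le\Lambda\ell_i}s_j^r\Big)^{1/2}\bigg)^2\le C\eta\Lambda^r\Sigma^2=Cn^{-10}\Sigma^2.
\]
Altogether, $|T_2^{1/2}-T_0^{1/2}|\le Cn^{-5}\Sigma$. For $\epsilon\ge1/n$ and $n\ge n_0(r)$, this implies
\begin{equation}\label{eq:T2}
\|T_2^{1/2}-T_0^{1/2}\|_{L^4}\le Cn^{-2}\D\le\epsilon\D/5.
\end{equation}

3. \emph{Bias and variance.} We have $\E X_p=\|T_2^{1/2}\|_{L^2}^2$. By \eqref{eq:T0} and \eqref{eq:T2},
\[
|\E X_p-\D^2|\le\Big(\frac{2\epsilon}5+\frac{\epsilon^2}{25}\Big)\D^2\le\frac\epsilon2\D^2.
\]
The fourth moment bound of Lemma~\ref{lem:F} and Minkowski's inequality for the sum over $j$ give $\E[X_p^2\mid A,u]\le e^2T_2^2$. Using \eqref{eq:T0} and \eqref{eq:T2} again, we obtain $\E X_p^2\le C\D^4$. Given the ordering, the $X_p$ are independent and identically distributed. By Chebyshev's inequality, the mean of $R=\lceil C\epsilon^{-2}\rceil$ of them deviates from $\E X_p$ by more than $\frac\epsilon2\D^2$ with probability at most $1/10$. Including the event \eqref{eq:good}, the total failure probability is at most $1/5$.

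4. \emph{Complexity.} The sorting step takes $O(nd+n\log n)$ operations. In each pass, the projection takes $O(ndk)$ operations. Every $i$ belongs to at most $2k\log\Lambda+1$ consecutive sets $I_j$, so $F$ is evaluated at $M=O(n\log^3n)$ points. Grouping them by $j$ costs $O(M\log M)$. Since $\log(k/\eta)=O(\log n)$, their evaluation costs $O(M\log^7n)$ by Lemma~\ref{lem:F}. Thus one pass takes $O(n(d\log^2n+\log^{10}n))$ operations, and there are $O(\epsilon^{-2})$ passes.
\end{proof}

\end{document}
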